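# Random Access with Power and Base Station Selection Is Constant-Factor Optimal for Weighted Sum Age of Information in Planar Networks with Path Loss Exponent Above Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare random access with centralized scheduling for Age of Information (AoI) when nodes and $M$ base stations are placed arbitrarily in the plane. We use the capture model with Rayleigh fading and path loss exponent above two. Each packet is addressed to one base station, and no policy sees the current fading. We construct a random access policy, with a fixed probability, power, and base station for each node, whose weighted sum AoI is within a constant factor of the best scheduler. The constant depends only on the channel parameters. A node needs only its own position, a table built from the base station positions, and one aggregate of the weights in its zone. Proportionally fair AoI has the same guarantee. For min-max AoI, the worst-case loss has order between $\log M/\log\log M$ and $\log M$. Finally, in the interference limited regime, the worst-case loss for weighted sum AoI becomes $\sqrt M$ if nodes must use the nearest base station and $M$ if they must use a common power, up to logarithmic factors.

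## I. Introduction

Large monitoring networks rarely have a single receiver. A factory or a city is covered by many base stations on one channel, and they are placed unevenly. The devices are often too simple to follow a schedule. A basic design question is how much freshness is lost by letting them transmit at random.

Freshness is commonly measured by Age of Information (AoI) [1]. Centralized schedulers with constant-factor AoI guarantees are known for one base station [2] and, more recently, for several [3]. Random access has mostly been studied on a single shared channel. There it has been compared with scheduling [4], improved through age information and carrier sensing [5], [6], and analyzed without feedback [7]. Access probabilities have also been optimized for conflict graphs [8] and for spatially distributed links [9], [10]. These last works optimize within the class of random access policies.

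Our starting point is the work of Jones and Modiano [11], later implemented in [12]. They consider $N$ nodes around one base station under the capture model, with path loss exponent 2 and threshold 1. They bound the optimal min-max AoI asymptotically by $eN/2$ for every topology, which puts random access within a constant factor of any scheduler. For uniformly distributed nodes, they also give a topology agnostic policy, in which a node uses only its own distance and $N$.

With many base stations, it is not clear that either conclusion survives. A scheduler can serve up to order $M$ nodes per slot and change powers and base stations from slot to slot. It can also protect a distant node by silencing many short links at once. Independent nodes are almost never silent at once.

Arbitrary geometries have been studied in the algorithmic literature on link scheduling. Randomized protocols that deliver one packet on each link are near optimal against schedules using the same power rule [13]–[15]. However, common power and channel inversion can both be far from optimal power control [16]. The guarantees against optimal power control in [17], [18] are for centralized algorithms. We know of no earlier constant-factor comparison, in arbitrary geometry, between independent transmissions and scheduling with power control.

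We give such a comparison for planar networks with Rayleigh fading and path loss exponent $\beta>2$. Each packet is addressed to one base station, and the scheduler does not see the current fading. We show that the base station positions determine at most $2M-1$ *zones*, which behave like separate cells up to a constant factor. For any node positions and weights $\alpha_i$, the optimal weighted sum AoI is of order

$$\sum_{\text{zones }Z}\Big(\sum_{i\in Z}\sqrt{\alpha_i}\Big)^2$$

under both scheduling and random access. The random access policy is topology agnostic and assumes no distribution for the nodes. It does need to choose powers and base stations, as the table shows.

| Restriction | Objective | Order of the worst-case ratio to scheduling |
|---|---|---|
| None | Weighted sum, proportionally fair | $1$ |
| None | Min-max | between $\log M/\log\log M$ and $\log M$ |
| Nearest base station, no noise | Weighted sum | between $\sqrt M/\log^{3/2}M$ and $\sqrt M$ |
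| Common power, no noise | Weighted sum | between $M/\log M$ and $M$ |

In the last two rows the scheduler obeys the same restriction, so the loss is due to random access itself.

We borrow the standard net hierarchy [19] and two arguments of Kesselheim [17], adapted in Lemmas 1 and 2. The main new step is to choose each zone's base station by a random descent through the hierarchy, and to slow the zones near that descent. This plays the role of the growing separation between short and long links in [18], at only constant expected cost to each zone.

Section II describes the model. Section III defines the zones and bounds the achievable region. Section IV constructs the policy, and Section V evaluates it for the three objectives. Section VI treats the two restrictions.

## II. System Model

Let $B\subset\mathbb R^2$ be a set of $M$ base stations, all connected to one monitor. There are $N$ nodes at fixed positions $s_i\notin B$. Let $\bar b_i$ be the base station nearest to node $i$, with ties broken by a fixed rule, and let $r_i=|s_i-\bar b_i|$. The unit of length is the coverage radius, so $0<r_i\le1$.

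Time is slotted, and nodes always have a fresh update. In each slot, node $i$ takes an *action*: a power $P_i\in[0,1]$, where $0$ means silence, and a base station $b_i$. Its signal arrives at $b\in B$ with power $P_i|s_i-b|^{-\beta}$ times an $\mathrm{Exp}(1)$ fading variable. Fading is independent across nodes, base stations, and slots. Throughout, $\beta>2$.

The packet succeeds if its signal to interference plus noise ratio at $b_i$ exceeds $\theta>0$. The noise power is $\nu\ge0$, so $1/\nu$ is the mean signal to noise ratio at full power at the edge of coverage. Averaging over the fading as in [9], [11], a transmitting node succeeds with probability

$$q_i=e^{-\theta\nu|s_i-b_i|^\beta/P_i}\prod_{j\ne i}\frac1{1+a_{ij}},\qquad a_{ij}=\theta\,\frac{P_j|s_j-b_i|^{-\beta}}{P_i|s_i-b_i|^{-\beta}}.\tag{1}$$

A silent node has $q_i=0$. The letters $C$ and $c$ denote positive constants that depend only on $(\beta,\theta,\nu)$ and may change between occurrences.

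The age $A_i(t)$ resets to 1 after a success and otherwise grows by 1. The average AoI and the throughput are

$$h_i=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E A_i(t),\qquad \tau_i=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E q_i(t).$$

We use three nested classes of policies.

- A *scheduling policy* chooses all actions jointly. It may use all positions and the entire past, but not the current fading.
- An *uncoordinated policy* gives each node a stationary sequence of actions, independent of the other nodes and of the fading. Memory, random powers, and random base stations are allowed.
- A *random access policy* fixes $(p_i,P_i,b_i)$. Node $i$ transmits with probability $p_i$, independently across nodes and slots.

Every scheduling policy satisfies the standard bound [2]

$$\frac1{2h_i}\le\tau_i.\tag{2}$$

Indeed, $D$ successes split $T$ slots into at most $D+1$ runs, so the ages sum to at least $T^2/(2(D+1))$. Jensen's inequality gives (2).

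Under random access, successes are independent across slots, so $h_i=1/\tau_i$. Let $a_{ij}$ be evaluated at the fixed powers. Then $1/(1+a)\ge e^{-a}$ and Jensen's inequality give

$$\frac1{h_i}\ge p_i\exp\Big(-\frac{\theta\nu|s_i-b_i|^\beta}{P_i}-\sum_{j\ne i}p_ja_{ij}\Big).\tag{3}$$

## III. AoI Achievability Region

### A. Zones

A *scale* is a number $\rho\in\{1,1/8,1/64,\dots\}$. Set $B_\rho=B$ at all scales no larger than the minimum distance between base stations. Working upward, let $B_{8\rho}$ be a maximal subset of $B_\rho$ whose points are at least $8\rho$ apart.

Form a forest on the vertices $(x,\rho)$ with $x\in B_\rho$. For $\rho<1$, the parent of $(x,\rho)$ is $(y,8\rho)$, where $y$ is a point of $B_{8\rho}$ nearest to $x$. By maximality, $|x-y|<8\rho$. Every vertex $(x,\rho)$ has $(x,\rho/8)$ as a child.

For $b\in B$, let $(\pi_\rho(b),\rho)$ be the ancestor at scale $\rho$ of the vertices $(b,\rho')$ with $\rho'$ small. We say that $b$ lies *below* this vertex. Summing a geometric series gives

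$$|b-\pi_\rho(b)|\le 8\rho/7.\tag{4}$$

Conversely,

$$x\in B_\rho,\quad |b-x|\le\rho/4\quad\Longrightarrow\quad\pi_\rho(b)=x,\tag{5}$$

because $\pi_{\rho/8}(b)$ is then within $\rho/4+\rho/7<\rho/2$ of $x$.

Comparing areas shows that a disk of radius $K\rho$ contains at most $(2K+1)^2$ points of $B_\rho$. Summing over dyadic annuli, for every $\gamma>2$ and $z\in\mathbb R^2$,

$$\sum_{x\in B_\rho}\Big(\frac{\rho}{\rho+|x-z|}\Big)^\gamma\le C_\gamma.\tag{6}$$

Now cut every edge whose upper endpoint has two or more children. The remaining components are paths, which we call *zones*. All vertices of a zone $Z$ have the same *center* $x_Z$ and the same base stations below them. The *radius* $\rho_Z$ is the largest scale in $Z$. Zones of equal radius $\rho$ have distinct centers in $B_\rho$.

An infinite zone is a *leaf*, and its center is the only base station below it. Any other zone has at least two child zones. These have a common radius $\rho'$, and the last vertex of their parent zone has scale $8\rho'$. There are $M$ leaves, and hence at most $2M-1$ zones.

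Give node $i$ the scale $\lambda_i$ with $\lambda_i/8<r_i\le\lambda_i$. We write $i\in Z$ if $Z$ contains the vertex $(\pi_{\lambda_i}(\bar b_i),\lambda_i)$. The zone of a node therefore depends only on its own position and on $B$. Let $N_Z$ be the number of nodes in $Z$. By (4), if $i\in Z$ and $b$ lies below $Z$, then

$$|s_i-x_Z|\le3\lambda_i,\qquad |s_i-b|\le r_i+\tfrac{16}7\lambda_i\le\min\{20r_i,\,4\rho_Z\}.\tag{7}$$

### B. The Capacity of a Zone

We first need a fading version of the packing argument in [17]. Let $\kappa=1+2^\beta/\theta$.

**Lemma 1.** *In a given slot, let $S$ be a set of transmitting nodes with $|s_i-b_i|\ge d$. If their positions, or their chosen base stations, form a set of diameter at most $d$, then $\sum_{i\in S}q_i\le\kappa$.*

*Proof.* In the first case, $|s_j-b_i|\le2|s_i-b_i|$, and we order $S$ by decreasing $P_i$. In the second case, $|s_j-b_i|\le2|s_j-b_j|$, and we order $S$ by decreasing $P_i|s_i-b_i|^{-\beta}$. In both cases, $a_{ij}\ge\theta2^{-\beta}$ whenever $j$ precedes $i$. By (1), the $m$th node succeeds with probability at most $(1+\theta2^{-\beta})^{1-m}$. These bounds sum to at most $\kappa$. ∎

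**Theorem 1.** *For every topology, every scheduling policy, and every zone $Z$,*

$$\sum_{i\in Z}\frac1{h_i}\le C.\tag{8}$$

*Proof.* By (2), it suffices to show that $\sum_{i\in Z}q_i\le C$ for every choice of actions. Let $\lambda_-$ and $\lambda_+$ be the smallest and largest scales of nodes in $Z$. By (5), a base station within $\lambda_+/4$ of $x_Z$ lies below $Z$, and so below $(x_Z,\lambda_-)$. Thus (4) shows that

$$\text{no }b\in B\text{ satisfies }\ 8\lambda_-/7<|b-x_Z|\le\lambda_+/4.\tag{9}$$

The nodes of $Z$ with a given scale $\lambda$ lie in a disk of radius $3\lambda$ and have $r_i>\lambda/8$. A bounded number of sets of diameter $\lambda/8$ cover this disk. By Lemma 1, each scale contributes at most $C$. This handles the four scales $\lambda_-$, $8\lambda_-$, $\lambda_+/8$, and $\lambda_+$.

Every remaining node has $r_i>8\lambda_-$ and $|s_i-x_Z|<\lambda_+/16$. Consider those that address a base station within $\lambda_+/4$ of $x_Z$. By (9), their base stations form a set of diameter at most $8\lambda_-$, so they contribute at most $\kappa$. The other transmitting nodes have $|s_i-b_i|\ge\lambda_+/8$, and their positions form a set of diameter at most $\lambda_+/8$. They also contribute at most $\kappa$. ∎

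Call $\boldsymbol w$ a *share vector* if all $w_i>0$ and $\sum_{i\in Z}w_i\le1$ for every zone. Theorem 1 says that every finite achievable AoI vector satisfies $h_i\ge c/w_i$ for some share vector. We next match this bound.

## IV. Optimizing Topology Agnostic AoI

The policy is described by a *table*. For each zone, the table lists a base station $b_Z$ below $Z$, a received power level $u_Z\ge1$, and a slowdown $\sigma_Z\ge1$. A node $i\in Z$ with share $w_i$ uses

$$b_i=b_Z,\qquad P_i=\frac{u_Z\,|s_i-b_Z|^\beta}{2\cdot4^\beta},\qquad p_i=\frac{\eta\,w_i}{\sigma_Z},\tag{10}$$

where $\eta\in(0,1]$ is a constant.

**Theorem 2.** *Let $\beta>2$. For every finite $B\subset\mathbb R^2$ there is a random table, whose distribution does not depend on the nodes, with the following property. For all node positions and every share vector, (10) is a random access policy with $P_i\le1$, and*

$$\mathbb E[h_i]\le C/w_i\quad\text{for every node }i.$$

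*The expectation is over the table, which is drawn once and then kept fixed.*

We first reduce the choice of powers to a geometric condition. We then choose base stations and slowdowns that meet it.

### A. Choosing Powers

The next lemma is a weighted form of Kesselheim's recursive power assignment [17, Theorem 3]. Its hypothesis involves only the interference from smaller scales.

**Lemma 2.** *Consider triples $(x_k,\rho_k,b_k)$ with $0<\rho_1\le\dots\le\rho_n$ and $|x_k-b_k|\le2\rho_k$. Put*

$$g_{ik}=\Big(\frac{\rho_k}{\rho_k+|x_k-b_i|}\Big)^\beta,\qquad\Lambda=11^\beta.$$

*Let $\delta>0$, and suppose that loads $m_k\ge0$ satisfy $\sum_{k\le i}m_kg_{ik}\le\delta$ for all $i$. For $k=n,\dots,1$, define*

$$u_k=1+\frac1{4\Lambda\delta}\sum_{j>k}m_jg_{kj}u_j.\tag{11}$$

*Then $\sum_{k=1}^n m_kg_{ik}u_k\le8\Lambda\delta\,u_i$ for all $i$.*

*Proof.* See Appendix A. ∎

For a zone $Z$ and a base station $b$, write

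$$g(Z,b)=\Big(\frac{\rho_Z}{\rho_Z+|x_Z-b|}\Big)^\beta.$$

**Lemma 3.** *Suppose that base stations $b_Z$ below $Z$ and slowdowns $\sigma_Z\ge1$ satisfy*

$$\sum_{Z':\,\rho_{Z'}\le\rho_Z}\frac{g(Z',b_Z)}{\sigma_{Z'}}\le\delta\quad\text{for all }Z,\tag{12}$$

*where $\delta$ depends only on $\beta$. Then there are levels $u_Z$, independent of the nodes, and a constant $\eta$ such that (10) has $P_i\le1$ and $h_i\le C\sigma_Z/w_i$ for all $i\in Z$.*

*Proof.* Increase $\delta$ so that it is at least the constant $C_\beta$ in (6). Obtain $u_Z$ from Lemma 2, applied to the triples $(x_Z,\rho_Z,b_Z)$ with loads $1/\sigma_Z\le1$.

We have $u_Z\le2/\rho_Z$ by induction along the recursion, since (6) and (11) give

$$u_Z\le1+\frac14\sum_{\text{scales }\rho\ge\rho_Z}\frac2\rho\le1+\frac4{7\rho_Z}\le\frac2{\rho_Z}.$$

By (7), it follows that $P_i\le\rho_Z^{\beta-1}\le1$. Since $u_Z\ge1$, the noise term in (3) is at most $2\cdot4^\beta\theta\nu$.

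Next take $k\in Z'$ and $b\in B$. We have $r_k\le\rho_{Z'}$ and $r_k\le|s_k-b|$. Hence (7) gives

$$r_k\big(\rho_{Z'}+|x_{Z'}-b|\big)\le r_k\big(4\rho_{Z'}+|s_k-b|\big)\le5\rho_{Z'}|s_k-b|.$$

Together with $|s_k-b_{Z'}|\le20r_k$, this shows that for $i\in Z$,

$$a_{ik}=\theta\,\frac{u_{Z'}}{u_Z}\Big(\frac{|s_k-b_{Z'}|}{|s_k-b_Z|}\Big)^\beta\le100^\beta\theta\,\frac{u_{Z'}}{u_Z}\,g(Z',b_Z).$$

The probabilities in $Z'$ sum to at most $\eta/\sigma_{Z'}$. Lemma 2 therefore gives

$$\sum_{k\ne i}p_ka_{ik}\le8\cdot100^\beta\theta\Lambda\delta\,\eta.$$

Choose $\eta\le1$ so that the right side is at most 1, and apply (3). ∎

### B. Choosing Base Stations and Probabilities

Let $\varepsilon=(\beta-2)/2$. Say that $Z$ is *near* $W$, written $Z\lhd W$, if

$$\rho_Z+|x_Z-x_W|\le22\rho_W.$$

Counting centers at each scale gives

$$\sum_{Z\lhd W}\Big(\frac{\rho_Z}{\rho_W}\Big)^{2+\varepsilon}\le\sum_{\rho\le22\rho_W}\Big(\frac{44\rho_W}{\rho}+1\Big)^2\Big(\frac\rho{\rho_W}\Big)^{2+\varepsilon}\le C.\tag{13}$$

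A *descent* is a sequence of zones $Z_0,\dots,Z_n$, each a child of the previous one, that ends at a leaf. A descent may cross many more scales than it has steps. The next lemma shows that only the steps matter.

**Lemma 4.** *Let $Z_0,\dots,Z_n$ be a descent with radii $\rho_j$ and centers $x_j$, and let $b=x_n$. For any slowdowns $\sigma_Z\ge1$,*

$$\sum_{Z:\,\rho_Z\le\rho_0}\frac{g(Z,b)}{\sigma_Z}\le C+6^\beta\sum_{j=0}^n\ \sum_{Z\lhd Z_j}\frac1{\sigma_Z}\Big(\frac{\rho_Z}{\rho_j}\Big)^\beta,\tag{14}$$

*where $C$ depends only on $\beta$.*

*Proof.* Write $D_Z=\rho_Z+|x_Z-b|$. If $D_Z>20\rho_0$, then

$$g(Z,b)\le(\rho_Z/\rho_0)^\varepsilon(\rho_Z/D_Z)^{2+\varepsilon}.$$

Apply (6) at each scale and sum over the scales $\rho\le\rho_0$. These zones contribute at most $C$.

For any other zone $Z$, let $j$ be the largest index with $D_Z\le20\rho_j$. By (4), $Z\lhd Z_j$. It remains to show that $D_Z\ge\rho_j/6$, since then $g(Z,b)\le6^\beta(\rho_Z/\rho_j)^\beta$.

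Suppose that $D_Z<\rho_j/6$. If $j=n$, then $b=x_j$. If $j<n$, then $b$ lies below the last vertex $(x_j,8\rho_{j+1})$ of $Z_j$, so

$$|b-x_j|\le\tfrac{64}7\rho_{j+1}<D_Z/2.$$

In either case, $|x_Z-x_j|\le3D_Z/2<\rho_j/4$. By (5), $x_Z$ lies below $Z_j$. Since $\rho_Z<\rho_j$, the zone $Z$ is a proper descendant of $Z_j$.

It follows that $j<n$ and $\rho_Z\le\rho_{j+1}$. Both $x_Z$ and $b$ lie below $(x_j,8\rho_{j+1})$, so

$$D_Z\le\rho_{j+1}+\tfrac{128}7\rho_{j+1}<20\rho_{j+1}.$$

This contradicts the choice of $j$. ∎

Without slowdowns, every step of a descent can add a constant to (14). We will reduce the contribution of step $j$ by a factor $(1+j)^2$. This is affordable because a random descent reaches any given zone at step $j$ with probability at most $2^{-j}$.

*Proof of Theorem 2.* From every zone $Z$, start a descent that moves to a uniformly random child at each step. Let $b_Z$ be the center of the leaf where it ends.

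For a zone $W$, let $Y_W$ be the sum of $(1+j)^2$ over all these descents that visit $W$, where $j$ is the step of the visit. The descent started at $W$ ensures that $Y_W\ge1$. Only the $j$th ancestor of $W$ can reach it at step $j$, and it does so with probability at most $2^{-j}$. Hence

$$\mathbb E Y_W\le\sum_{j\ge0}(1+j)^22^{-j}=12.$$

Define

$$\sigma_Z=\sum_{W:\,Z\lhd W}Y_W\Big(\frac{\rho_Z}{\rho_W}\Big)^\varepsilon.\tag{15}$$

Since $Z\lhd Z$, we have $\sigma_Z\ge1$. Every $W$ in this sum has $\rho_W\ge\rho_Z/22$, and there are at most $45^2$ such zones of each radius. Therefore

$$\mathbb E\sigma_Z\le12\cdot45^2\sum_{\rho\ge\rho_Z/22}\Big(\frac{\rho_Z}\rho\Big)^\varepsilon\le C.\tag{16}$$

Now fix any outcome and any one of the descents $Z_0,\dots,Z_n$. If $Z\lhd Z_j$, then (15) gives $\sigma_Z\ge(1+j)^2(\rho_Z/\rho_j)^\varepsilon$. Since $\beta-\varepsilon=2+\varepsilon$, (13) bounds the right side of (14) by

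$$C+C\sum_{j\ge0}(1+j)^{-2}.$$

Thus (12) holds for every outcome, with $\delta$ depending only on $\beta$. Lemma 3 gives $h_i\le C\sigma_Z/w_i$, and (16) completes the proof. ∎

**Corollary 1.** *For every share vector, some scheduling policy has $h_i\le C/w_i$ for all $i$. Hence (8) describes the AoI region of scheduling up to a constant factor.*

*Proof.* Let the scheduler draw a new table in every slot and apply (10). Successes are independent across slots. By Lemma 3, Jensen's inequality, and (16), $\tau_i\ge cw_i\,\mathbb E[1/\sigma_Z]\ge cw_i$. ∎

## V. Performance Bounds

### A. Weighted Sum and Proportionally Fair AoI

For weights $\alpha_i>0$, let

$$S_Z=\sum_{i\in Z}\sqrt{\alpha_i},\qquad \Psi=\sum_ZS_Z^2.$$

Proportional fairness minimizes $\sum_i\log h_i$, or equivalently the geometric mean of the $h_i$. We can now state the main result.

**Theorem 3.** *Let $\beta>2$, and consider any planar topology in the model of Section II.*

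*(a) Every scheduling policy has $\sum_i\alpha_ih_i\ge c\Psi$. With shares $w_i=\sqrt{\alpha_i}/S_Z$, the random access policy (10) has $\sum_i\alpha_ih_i\le C\Psi$, both in expectation over the table and with probability at least $1/2$.*

*(b) With shares $w_i=1/N_Z$, and with probability at least $1/2$ over the table, the geometric mean AoI of (10) is at most $C$ times that of any scheduling policy.*

*In particular, for each objective, some fixed random access policy is within a factor of optimal scheduling that depends only on $(\beta,\theta,\nu)$.*

*Proof.* (a) By the Cauchy–Schwarz inequality and Theorem 1,

$$S_Z^2\le\Big(\sum_{i\in Z}\frac1{h_i}\Big)\Big(\sum_{i\in Z}\alpha_ih_i\Big)\le C\sum_{i\in Z}\alpha_ih_i.$$

Summing over zones gives the lower bound. For policy (10), Theorem 2 gives $\mathbb E\sum_i\alpha_ih_i\le C\sum_i\alpha_i/w_i=C\Psi$. Markov's inequality gives the probability bound.

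(b) Consider the $N$ ratios $h_i/N_Z$, where $Z$ is the zone of node $i$. Under any scheduling policy, their geometric mean is at least $c$, by Theorem 1 and the arithmetic–geometric mean inequality in each zone. Under (10), their arithmetic mean has expectation at most $C$. With probability at least $1/2$, the arithmetic mean, and hence the geometric mean, is at most $2C$. ∎

With equal weights, the optimal network average AoI is of order $\frac1N\sum_ZN_Z^2$. Besides its position and the table, a node then needs only the population of its own zone. For $M=1$ there is a single zone, and this population is the number $N$ used in [11].

### B. Min-Max AoI

Theorem 2 protects each node in expectation, but a fixed table may slow a few zones considerably. Some loss of this kind is unavoidable. To prove it, we need a bound that covers arbitrary random powers.

Fix an uncoordinated policy and $H\ge1$. Call node $i$ *good* if $h_i\le H$. Its *level* in a slot is $\ell_i=P_ir_i^{-\beta}$. For a good node, let $y_i>0$ be a median of $\ell_i$ conditioned on success. Say that a good node $j\ne i$ *blocks* $i$ at $b\in B$ if

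$$y_j\Big(\frac{r_j}{|s_j-b|}\Big)^\beta\ge2^{-\beta}y_i.$$

**Lemma 5.** *Every good node uses, with positive probability, a base station at which at most $4\kappa H\log(4H)$ nodes block it.*

*Proof.* By (2), a good node succeeds in each slot with probability at least $1/(2H)$. Therefore

$$\mathbb P(\ell_i\ge y_i)\ge\frac1{4H},\qquad \mathbb P(\ell_i\le y_i\text{ and }i\text{ succeeds})\ge\frac1{4H}.$$

Suppose that $i$ has at least $m$ blockers at every base station it uses. Condition on an action of $i$ with $0<\ell_i\le y_i$. Its mean received power is then at most $y_i$. Each blocker $j$ independently has $a_{ij}\ge\theta2^{-\beta}$ with probability at least $1/(4H)$. Its factor in (1) thus has mean at most $1-1/(4\kappa H)$. We conclude that $1/(4H)\le e^{-m/(4\kappa H)}$. ∎

**Theorem 4.** *Let $\beta>2$.*

*(a) For every planar topology and every scheduling policy with finite AoI vector $\boldsymbol h^*$, some random access policy has $h_i\le C(1+\log M)h_i^*$ for all $i$.*

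*(b) For every $M=2^K$ with $K\ge2$, there is a topology in which scheduling achieves $\max_ih_i\le C$, while every uncoordinated policy has $\max_ih_i\ge c\log M/\log\log M$.*

*Proof.* (a) Let every descent move to a child with the fewest base stations below it. That number at least halves at each step, so $n\le\log_2M$. Set $\sigma_Z=1+\log_2M$ for all $Z$. By (13) and (14), condition (12) holds. Theorem 1 provides the share vector $w_i=1/(Ch_i^*)$, and Lemma 3 gives the claim.

(b) Place base stations at $(1,0),\dots,(M,0)$. For each $k=0,\dots,K$, split them into consecutive blocks of size $2^k$. Place one node at height $2^k$ above the first base station of each block. Then divide all lengths by $M$.

Each zone contains a bounded number of nodes. To see this, note that the nodes of scale $\lambda$ have at most three different heights, and those of equal height are more than $\lambda/8$ apart. By (7), a zone contains a bounded number of them. If a zone had $\lambda_+\ge64\lambda_-$, then $1/M\le\lambda_-\le1/64$. Some base station would lie at distance between $2\lambda_-$ and $3\lambda_-$ from its center, contradicting (9). So the nodes of a zone have at most two scales. Corollary 1 with $w_i=1/N_Z$ now gives the scheduler.

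Suppose that an uncoordinated policy has $\max_ih_i=H<\infty$, and take a node $i$ with the smallest $y_i$. Every base station $b$ belongs to $K+1$ blocks. The node $j$ of each such block has $|s_j-b|\le\sqrt2\,r_j$. Thus $i$ has at least $K$ blockers at every base station. Lemma 5 gives $K\le4\kappa H\log(4H)$, so $H\ge cK/\log K$. ∎

## VI. AoI without Power Control or Base Station Selection

Policy (10) varies the powers, and it may send a node to a base station other than the nearest. We now show that removing either freedom causes a polynomial loss. In this section $\nu=0$, as in [11], so lengths and powers can be rescaled freely.

### A. Common Power

**Theorem 5.** *Let $\beta>2$ and $\nu=0$.*

*(a) For every topology and every scheduling policy with finite AoI vector $\boldsymbol h^*$, some random access policy with a common power has $h_i\le CMh_i^*$ for all $i$.*

*(b) For every $M\ge2$, there is a topology in which a scheduler with a common power achieves $\max_ih_i\le C$, while every uncoordinated policy with a common power has network average AoI at least $cM/\log M$. This holds however the nodes choose base stations.*

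*Proof.* (a) Let $\tau_i^*$ be the throughputs of the scheduler. Applying Lemma 1 at each base station gives $\sum_i\tau_i^*\le\kappa M$. Set $p_i=\tau_i^*/(2\kappa M)$. A transmission is then alone in its slot with probability at least $1/2$. Hence $h_i\le4\kappa M/\tau_i^*\le8\kappa Mh_i^*$.

(b) For $m=1,\dots,M$, place a base station at $(m,0)$ and a close node at $(m,1)$. Add one distant node at $(1,M)$. The scheduler tosses a fair coin in each slot and activates either the distant node or all close nodes, each addressing its nearest base station. By (1), an active close node succeeds with probability at least $\exp(-2\theta\sum_{m\ge1}m^{-\beta})$. So every $h_i$ is at most $C$.

Now let an uncoordinated policy with a common power have network average AoI $H$. Then $\sum_ih_i\le2MH$. By (2) and the Cauchy–Schwarz inequality, the attempt probabilities of the close nodes sum to at least $M/(4H)$.

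Every base station is within distance $M$ of all close nodes, and at distance at least $M$ from the distant node. Applying (1) and (2) to the distant node gives

$$\frac1{4MH}\le\exp\Big(-\frac\theta{1+\theta}\cdot\frac M{4H}\Big).$$

Thus $H\ge cM/\log M$. ∎

### B. Nearest Base Station

Power control alone removes about half of the exponent. The lower bound below applies to every power rule, including random rules designed with full knowledge of the topology.

**Theorem 6.** *Let $\beta>2$ and $\nu=0$, and require all policies to use $b_i=\bar b_i$.*

*(a) For every planar topology and every scheduling policy with finite AoI vector $\boldsymbol h^*$, some random access policy has $h_i\le C\sqrt M\,h_i^*$ for all $i$.*

*(b) For arbitrarily large $M$, there are a topology and weights for which scheduling achieves $\max_ih_i\le C$, while every uncoordinated policy has*

$$\frac{\sum_i\alpha_ih_i}{\sum_i\alpha_i}\ge\frac{c\sqrt M}{\log^{3/2}M}.$$

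*Proof.* See Appendix B. ∎

## VII. Conclusion

In the planar capture model with $\beta>2$, centralized scheduling improves weighted sum and proportionally fair AoI by at most a constant factor over random access, provided that powers and base stations can be chosen. The optimum is determined, up to a constant, by the weights or populations of at most $2M-1$ zones. Without noise, a common power or the nearest base station rule can make the loss polynomial in $M$. For min-max AoI, a nearly logarithmic loss can be unavoidable.

Our constants are large, and we have not tried to optimize them. The results do not cover $\beta\le2$, schedulers that see the current fading, or decoding of a packet by whichever base station hears it. It also remains to close the $\log\log M$ gap in Theorem 4 and the logarithmic gaps in Theorems 5 and 6.

## Appendix

### A. Proof of Lemma 2

Write $D_{ik}=\rho_k+|x_k-b_i|$. For $k<j$ and any $i$, the triangle inequality gives

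$$D_{ij}\le D_{kj}+|b_k-x_k|+|x_k-b_i|\le D_{kj}+2D_{ik},$$

$$D_{jk}\le3\rho_k+|b_k-x_j|+2\rho_j\le5D_{kj}.$$

Consequently,

$$\Big(\frac{g_{ik}g_{kj}}{g_{ij}}\Big)^{1/\beta}=\frac{\rho_kD_{ij}}{D_{ik}D_{kj}}\le\frac{\rho_k}{D_{ik}}+\frac{10\rho_k}{D_{jk}},$$

and so $g_{ik}g_{kj}\le\Lambda g_{ij}(g_{ik}+g_{jk})$.

Split the sum to be bounded into

$$U_i=\sum_{j>i}m_jg_{ij}u_j=4\Lambda\delta(u_i-1),\qquad V_i=\sum_{k\le i}m_kg_{ik}u_k.$$

Substitute (11) into $V_i$, and use the hypothesis at both $i$ and $j$:

$$\begin{aligned}V_i&\le\delta+\frac1{4\Lambda\delta}\sum_jm_ju_j\sum_{k\le i,\;k<j}m_kg_{ik}g_{kj}\\&\le\delta+\frac12\sum_jm_jg_{ij}u_j=\delta+\frac{U_i+V_i}2.\end{aligned}$$

Hence $V_i\le2\delta+U_i$, and $U_i+V_i\le2\delta+8\Lambda\delta(u_i-1)\le8\Lambda\delta u_i$. ∎

### B. Proof of Theorem 6

Order the nodes by increasing $r_k$, and define $g_{ik}$ from the triples $(s_k,r_k,\bar b_k)$. Suppose that a set $S$ of nodes with loads $m_k$ satisfies the hypothesis of Lemma 2. Give these nodes powers proportional to $u_kr_k^\beta$. Since $|s_k-\bar b_i|\ge r_k$, we have $a_{ik}\le2^\beta\theta g_{ik}u_k/u_i$. Therefore

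$$\sum_{k\in S\setminus\{i\}}m_ka_{ik}\le8\cdot2^\beta\theta\Lambda\delta\qquad(i\in S).\tag{17}$$

*Part (a).* Let $\tau_i^*$ be the throughputs of the scheduler. Fix $k$, and tile the plane with squares of diameter $r_k$. By Lemma 1, the nodes $i\ge k$ whose base station lies in a given square have total throughput at most $\kappa$. Summing over squares as in (6) gives $\sum_{i\ge k}\tau_i^*g_{ik}\le C$.

Put $J_i=\sum_{k\le i}\tau_k^*g_{ik}$. Then

$$\sum_i\tau_i^*J_i\le C\sum_k\tau_k^*\le CM.$$

So the set $X=\{i:J_i>\sqrt M\}$ has total throughput at most $C\sqrt M$.

Set $p_i=\delta\tau_i^*/\sqrt M$ for a small constant $\delta$. The nodes outside $X$ satisfy the hypothesis of Lemma 2 with loads $p_i$. Choose $\delta\le1$ so that $\sum_{i\in X}p_i\le1/2$ and the right side of (17) is at most 1.

Give the nodes of $X$ power 1. Give the others the powers from (17), scaled down by a common factor until they are at most 1 and $\sum_{k\notin X}a_{ik}\le1$ for every $i\in X$.

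When any node transmits, all other nodes of $X$ are silent with probability at least $1/2$. Conditioned on this, the argument for (3) gives success probability at least $1/e$. Hence $h_i\le2e/p_i\le C\sqrt M\,h_i^*$, by (2).

*Part (b).* For $H\ge2$, define

$$Q=\lceil4\kappa H\log(4H)\rceil,\quad G=2Q+2,\quad m=\lceil\beta\log_2(11G)\rceil,\quad F=2(m+2)(Q+1).$$

Build $G$ clusters with origins $(10v,0)$, for $v=1,\dots,G$. Relative to its origin, each cluster contains:

- an *outer* node at $(0,1)$ with weight $F$;
- *inner* nodes at $(2^{-k},2^{-k})$, for $k=1,\dots,F$, each with weight 1;
- one base station on the horizontal axis directly below each node.

Each node's nearest base station is the one below it. The total weight is $2GF$, and $M=G(F+1)$ satisfies $H\le M\le CH^2\log^3H$.

The scheduler tosses a fair coin in each slot and activates either all outer nodes or all inner nodes. Each family satisfies the hypothesis of Lemma 2 with unit loads and constant $\delta$. For the outer nodes, the sum is at most $1+2\sum_{d\ge1}(10d)^{-\beta}$. For inner node $k$, an inner node $k'\ge k$ contributes at most $2^{-\beta(k'-k)}$ from the same cluster, and at most $(2^{-k'}/(9d))^\beta$ from $d$ clusters away. These terms have a bounded sum. By (1) and (17), every active node succeeds with probability at least $c$, so $\max_ih_i\le C$.

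Now suppose that an uncoordinated policy has $\sum_i\alpha_ih_i\le GFH/8$. Use the terminology of Lemma 5. At most $G/8$ outer nodes and at most $GF/8$ inner nodes fail to be good. Hence at least $G/2$ clusters have a good outer node and at least $F/2$ good inner nodes. Among these clusters, choose one whose outer node has the smallest median, and call this median $y$.

In the chosen cluster, inner node $k$ is within distance $\sqrt2\cdot2^{-k}$ of the outer node's base station. The same holds for the base station of each inner node $k'>k$. Since $\beta>2$, a good inner node $k$ blocks any of these nodes that is good and has median at most twice its own. Lemma 5 then gives two bounds:

- At most $Q$ good inner nodes have median above $y$, because all of them block the outer node.
- At most $Q+1$ good inner nodes have medians in any interval $(z/2,z]$, because the one with the largest index is blocked by the others.

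Since $Q+m(Q+1)<F/2$, some good inner node $i$ has

$$y_i\le2^{-m}y\le(11G)^{-\beta}y.$$

Every outer node is within distance $11G$ of $\bar b_i$. Thus $i$ is blocked by at least $G/2=Q+1$ outer nodes, contradicting Lemma 5.

The weighted average AoI therefore exceeds $H/16$, and $H\ge c\sqrt M/\log^{3/2}M$. ∎
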